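# Sparse but No Sparser: Tight Bounds for Composable Sparsification of Submodular Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor sparsification shrinks the $m\times n$ benefit matrix of a facility location problem before $k$ columns are selected. We ask how small any summary of the matrix can be if it must yield a $(1-\epsilon)$-approximate solution even after more rows are added. For $\epsilon\le 1/500$ and $1/\epsilon\le k\le\min(n/8,m/3)$, we prove that the number of retained entries plus the number of other stored bits is at least a constant times
$$n\cdot\min\left\{\frac{m}{\epsilon k},\ \frac{1}{\epsilon^2}\ln\frac{en}{k}\right\}.$$
A reweighted nearest neighbor graph attains this number of entries up to a constant factor. The same construction reduces the one-pass space for $(1-\epsilon)$-approximate maximum coverage with $n$ sets from $\tilde O(n/\epsilon^3)$ to $\tilde O(n/\epsilon^2)$, with unrestricted final computation. This matches a lower bound of Assadi up to logarithmic factors.

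## 1 Introduction

The submodular facility location (SFL) function measures how well a few representatives serve a dataset. Each of $m$ items receives a benefit from each of $n$ candidates, and we choose $k$ candidates to maximize the sum of the best benefits the items receive. The greedy algorithm achieves a factor of $1-1/e$ [1], but on large datasets the benefit matrix is too big to work with.

Wei, Iyer, and Bilmes proposed keeping only the $t$ largest entries in each row [2]. Lindgren, Wu, and Dimakis proved that, for $m=n$, taking $t=O(\frac nk\log\frac nk)$ preserves half of the optimum on every input [3]. They later showed that $t=O(\frac{n}{\epsilon k}\log\frac{m}{\epsilon k})$ preserves a $1-\epsilon$ fraction, and that this particular rule needs $t=\Omega(\frac{n}{\epsilon k})$ [4]. Their example leaves room for a method that selects other entries, changes their values, or stores something other than a matrix.

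More is known for 0/1 matrices, where SFL is maximum coverage. Bateni, Esfandiari, and Mirrokni cap each row at $\frac{n}{\epsilon k}\ln\frac1\epsilon$ entries and sample rows, leaving $\tilde O(n/\epsilon^3)$ entries [5]. McGregor and Vu give a one-pass $(1-\epsilon)$-approximation in space $\tilde O(n\epsilon^{-2}\min(k,1/\epsilon))$ [6]. Assadi proved a streaming lower bound of $\tilde\Omega(n/\epsilon^2)$ using constant $k$, and noted the remaining gap of $1/\epsilon$ for larger $k$ [7].

Other work preserves the value of every feasible set, for example by reweighting rows [8, 9]. Even with additive error, this can require $\Omega(nk\epsilon^{-2}\log\frac nk)$ bits [10, 11]. That bound does not apply to nearest neighbor sparsification, which preserves good solutions but may distort the values of other sets.

We prove a lower bound for every method that, like nearest neighbor sparsification, remains valid when rows are added. We then match it. In the setting $m=n$ of [3], with $\epsilon\le1/500$ and $1/\epsilon\le k\le n/8$, the optimal size per row for 0/1 matrices is
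$$\Theta\left(\min\left\{\frac{n}{\epsilon k},\ \frac{1}{\epsilon^2}\log\frac nk\right\}\right).$$
When $k$ is above roughly $\epsilon n/\log\frac1\epsilon$, the first term is the smaller one. There no such method improves on the guarantee of [4] by more than its logarithmic factor, and that factor can be removed. Below this threshold, larger savings are possible, down to the second term and no further. To our knowledge, our upper bound is also the first to close the gap in [7].

## 2 Problem Formulation and Background

Let $C\in\mathbb R_{\ge0}^{I\times V}$ with $|I|=m$ and $|V|=n$, and let $1\le k\le n$. Define
$$F_C(A)=\sum_{i\in I}\max_{j\in A}C_{ij},\qquad \mathrm{OPT}(C)=\max_{|A|\le k}F_C(A),$$
with $F_C(\emptyset)=0$. This function is monotone and submodular. We write $C\oplus D$ for $C$ with the rows of another nonnegative matrix $D$ appended, so $F_{C\oplus D}=F_C+F_D$. The notation $\tilde O$ hides powers of $\log(mn/\epsilon)$.

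A lower bound needs some requirement on the summary, since otherwise one could store just an optimal solution. We use the following one.

**Composable Summary Problem.** An encoder sees $C$ and outputs a set of at most $s$ positions where $C$ is nonzero, together with $b$ arbitrary bits. A decoder sees this summary and a matrix $D$, and returns a set $A$ with $|A|\le k$. For each fixed $C$ and $D$, we require
$$F_{C\oplus D}(A)\ge(1-\epsilon)\,\mathrm{OPT}(C\oplus D)$$
with probability at least $2/3$. The *size* of the summary is $s+b$.

The encoder and decoder may share randomness and take unlimited time. On 0/1 matrices, methods that only delete entries have $b=0$, and general data structures have $s=0$. A rule that treats each row separately and guarantees a factor $1-\epsilon$ is automatically composable, because the decoder can apply the rule to $D$.

For a facility location function $H$, define the scaled average gain
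$$\mu_H(A)=\frac kn\sum_{j\in V}\big(H(A\cup\{j\})-H(A)\big).$$
We call $A$ *stable* for $H$ if $|A|\le k$ and $\mu_H(A)\le2H(A)$.

Stability is easy to obtain. Suppose $|A|=k$ and $A$ is not stable. Then some column has gain more than $2H(A)/k$, while by submodularity some member of $A$ can be removed at a loss of at most $H(A)/k$. Exchanging the two gives a set of value more than $(1+1/k)H(A)$. Hence optimal sets are stable. Any $\alpha$-approximate set, once padded to size $k$, becomes stable after $O(k\log\frac1\alpha)$ improving exchanges. The greedy solution is also stable, since its last gain is at most $H(A)/k$ and bounds every remaining gain.

## 3 Limits of Sparsified Benefit Matrices

Define
$$s^*(m,n,k,\epsilon)=n\cdot\min\left\{\frac{m}{\epsilon k},\ \frac1{\epsilon^2}\ln\frac{en}{k}\right\}.$$

**Theorem 1.** *Let $\epsilon\le1/500$ and $1/\epsilon\le k\le\min(n/8,m/3)$. Every composable summary has size $\Omega(s^*)$, with an absolute implied constant. This holds even if $C$ is a 0/1 matrix and $C\oplus D$ has at most $m$ rows.*

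Thus deleting entries must leave $\Omega(s^*)$ of them, and a data structure needs $\Omega(s^*)$ bits. A method that attaches $w$ arbitrary bits to each entry needs $\Omega(s^*/(1+w))$ entries. The theorem concerns the factor $1-\epsilon$ on general matrices. It makes no claim about the factor $1-1/e-\epsilon$ or about symmetric benefits.

The proof is information-theoretic. We hide bits in $C$ so that any good solution must reveal some of them. The main step is the following lemma.

**Lemma 2.** *Under the assumptions of Theorem 1, there are an integer $T=\Omega(s^*)$, a 0/1 matrix $C_X$ for each $X\in\{0,1\}^T$, and a distribution over pairs $(Q,D_Q)$, not depending on $X$, with the following properties.*

1. *Each $C_X\oplus D_Q$ has $n$ columns and at most $m$ rows. All the matrices $C_X$ are supported on one set of at most $4T$ positions.*
2. *The set $Q\subseteq[T]$ has a fixed positive size and contains every coordinate with the same probability.*
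3. *From $Q$ and any $(1-\epsilon)$-approximate solution of $C_X\oplus D_Q$, one can compute a guess for $X$ restricted to $Q$ that is wrong in at most $|Q|/10$ coordinates.*

The construction uses some columns to hold data and others to isolate rows, as in the lower bounds for value sketches [10, 11]. Our decoder, however, reports no values and may choose any columns it likes. We therefore add a third kind of column, through which a solution spells out the hidden bits. We also split the instance into $\Theta(\epsilon k)$ blocks, so that the allowed error pays for extra columns in only a small fraction of them.

If every row must meet the same budget, the $n/(\epsilon k)$ term cannot be avoided anywhere in our range of $k$. This extends the lower bound of [4] from nearest neighbors to all rowwise rules.

**Corollary 3.** *Take parameters as in Theorem 1. Suppose a randomized rule sees one row at a time and keeps at most $t$ of its nonzero positions and $t$ further bits. If its output suffices to find a $(1-\epsilon)$-approximation with probability $2/3$ on every $m\times n$ input, then $t=\Omega(n/(\epsilon k))$.*

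## 4 Reaching the Limit

### 4.1 Algorithm and Approximation Guarantee

Sort each row as $C_{i(1)}\ge\dots\ge C_{i(n)}$, breaking ties in a fixed way, and put $C_{i(n+1)}=0$. A *layer* is a pair $e=(i,r)$ whose weight $w_e=C_{i(r)}-C_{i(r+1)}$ is positive. By the usual telescoping argument, $F_C(A)$ is the total weight of the layers $(i,r)$ for which $A$ contains one of the top $r$ columns of row $i$. Assume $C\neq0$, and let
$$M_0=\sum_{e=(i,r)}w_e\min(1,rk/n).$$
A random $k$-set meets $r$ given columns with probability at least $1-e^{-rk/n}\ge\frac12\min(1,rk/n)$. Therefore $M_0\le2\,\mathrm{OPT}(C)$.

Algorithm 1 has two steps. It first picks random landmark columns and cuts each row at its first landmark. It then samples layers, using a lower rate for layers with more columns. The constant $\gamma>0$ is fixed in Appendix B.

**Algorithm 1** LandmarkSparsify

```
Input: benefit matrix C, budget k, accuracy ε, scale M (by default M₀)
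q ← smallest even integer that is at least k ln(en/k) + 6
τ ← γ ε² M / q
R ← uniformly random subset of V of size ⌊εk⌋
C̃ ← 0
for all rows i:
    ρ_i ← rank in row i of the first element of R (n if R is empty)
    for all layers e = (i, r):
        N_e ← top min(r, ρ_i) columns of row i     ▷ Cut at the landmark
        x_e ← k |N_e| / n
        L_e ← min(max(x_e, 1), 1/ε)
        p_e ← min(1, w_e / (τ L_e)), rounded up to a power of two
        with probability p_e:                      ▷ Sample the layer
            add w_e / p_e to C̃_ij for all j ∈ N_e
return C̃
```

**Theorem 4.** *For every nonnegative $C$, every $1\le k\le n$, and every $\epsilon\in(0,1)$, a randomized polynomial-time algorithm produces a matrix $\tilde C$ with the following properties, with probability at least $2/3$.*

1. *It has $O(s^*)$ nonzero entries, and each row is supported on an initial segment of its nearest neighbor list.*
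2. *For every $D$ and $\alpha\in(0,1]$, every stable $\alpha$-approximate solution of $\tilde C\oplus D$ is an $(\alpha-\epsilon)$-approximate solution of $C\oplus D$.*

*If $C$ is a 0/1 matrix, then $\tilde C$ is determined by its support and $O(\log(mn))$ further bits.*

Exact optimization of the sparse problem therefore gives a factor $1-\epsilon$, and greedy gives $1-1/e-\epsilon$. In the range of Theorem 1 we have $s^*\ge n$. So for 0/1 matrices with $m\le2^n$, the two theorems determine the optimal size in that range up to a constant factor.

Let $C'$ keep the top $\rho_i$ entries of each row $i$ of $C$, with the rest set to zero. We analyze $C'$ with the dominating set argument of [3, 4]. The difference is that we choose the dominating set first and let it determine the row lengths, as with the bunches of Thorup and Zwick [12].

**Lemma 5.** *The matrix $C'$ has at most $2mn/(\epsilon k)$ nonzero entries in expectation. For every outcome of $R$ and every $D$, we have $\mathrm{OPT}(C'\oplus D)\ge(1-\epsilon)\mathrm{OPT}(C\oplus D)$.*

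The next lemma is what saves a factor of $1/\epsilon$ over [5, 6]. Write $F'=F_{C'}$ and $\tilde F=F_{\tilde C}$.

**Lemma 6.** *Run Algorithm 1 with $M\ge M_0$. Its output has $O(n\epsilon^{-2}\ln\frac{en}k)$ nonzero entries in expectation. With probability at least $0.98$, every $A$ with $|A|\le k$ satisfies*
$$|\tilde F(A)-F'(A)|\le\epsilon\Big(2M+\min\big\{F'(A)+\mu_{F'}(A),\ \tilde F(A)+\mu_{\tilde F}(A)\big\}\Big).\tag{1}$$
*It suffices that the sampling decisions are $q$-wise independent given $R$.*

A layer with $L$ times $n/k$ columns is sampled $L$ times less often, for $1\le L\le1/\epsilon$, so its variance bound grows by a factor $L$. A set that misses this layer also receives an $L$ times larger contribution to its average gain. The average gain thus controls the variance, and it is small for stable sets.

### 4.2 Runtime and Space

Algorithm 1 takes $O(mn\log n)$ arithmetic operations, dominated by sorting. We do not claim a faster way to find neighbors.

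For $k\le n/2$ and $\epsilon\le 1/2$, the StochasticGraphGreedy algorithm of [3], which is based on [13], runs on $\tilde C$ in expected time $O((n+s^*)\log\frac1\epsilon)$. Each of its $k$ steps gains in expectation at least the current average gain, and the average gain only decreases. Its output therefore satisfies $\mathbb E\,\mu_{\tilde F}(A)\le\mathbb E\,\tilde F(A)$. Taking expectations in the proof of Theorem 4 gives an expected factor of $1-1/e-O(\epsilon)$ whenever the sparsification succeeds.

For 0/1 matrices, the sparsifier can also be built from a stream.

**Corollary 7.** *Suppose the element–set incidences of a maximum coverage instance with $n$ sets and $m$ elements arrive once each, in an arbitrary order fixed in advance. For every $k$ and $\epsilon$, one pass and $\tilde O(n/\epsilon^2)$ bits suffice to find a $(1-\epsilon)$-approximation with probability $2/3$, using exponential time after the pass.*

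This matches the bound of [7]. Theorem 1 shows that it is also tight, up to logarithmic factors, for each $k$ with $1/\epsilon\le k\le n/8$, provided $\epsilon\le1/500$ and $m$ is at least a large constant times $\frac k\epsilon\log\frac nk$. Indeed, the memory state after reading $C$ is a summary, and each row of our matrices $D_Q$ can be replaced by $O(\frac1\epsilon\log\frac nk)$ copies of a 0/1 row.

## A Proofs for Section 3

### Proof of Lemma 2

**Parameters.** Set
$$a=\Big\lfloor\frac1{240\epsilon}\Big\rfloor,\quad B=\Big\lfloor\frac k{a+2}\Big\rfloor,\quad J=\Big\lfloor\frac n{2B}\Big\rfloor,\quad u=\Big\lfloor\frac m{3k}\Big\rfloor,\quad\lambda=\Big\lfloor\log_2\frac n{4k}\Big\rfloor,$$
$$\ell=\min(u,\lambda),\qquad P=\min(a,\lfloor u/\ell\rfloor),\qquad T=BJPa\ell.$$
All of these are positive integers, and $a\ge2$. They satisfy
$$Ba\le k\le4Ba,\qquad J\ge\frac n{4B}\ge a2^\ell\ge P+2^\ell,\qquad \min(u/2,a\lambda)\le P\ell\le u.$$
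It follows that $T\ge\frac{na}4\min(u/2,a\lambda)=\Omega(s^*)$.

**The matrix $C_X$.** There are $B$ blocks, with disjoint rows and disjoint columns. Each block receives $JPa\ell$ bits of $X$, arranged as arrays $X_{j,p}\in\{0,1\}^{a\times\ell}$ for $j\in[J]$ and $p\in[P]$. A block has three kinds of columns:

- a *data column* for each $j\in[J]$;
- a *page column* for each $p\in[P]$;
- an *answer column* $(g,y)$ for each $g\in[a]$ and $y\in\{0,1\}^\ell$.

Its rows are indexed by $(p,g,r,\sigma)\in[P]\times[a]\times[\ell]\times\{0,1\}$. Row $(p,g,r,\sigma)$ has ones in exactly the following columns of its block:

- the data columns $j$ with $X_{j,p}(g,r)\ne\sigma$;
- the page columns other than $p$;
- the answer columns $(g,y)$ with $y_r=\sigma$.

We also add $k-B(a+2)$ *spare columns*, which are zero in $C_X$.

There are at most $n/2$ data columns, at most $k2^\ell\le n/4$ answer columns, and at most $k\le n/8$ page and spare columns. We pad with zero columns to reach $n$. The number of rows is $2BPa\ell\le2ku\le2m/3$. As $X$ varies, each row can be nonzero in at most $J+P+2^\ell\le2J$ columns, which gives at most $4T$ possible positions.

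**The matrix $D_Q$.** In each block, choose $(j^*,p^*)\in[J]\times[P]$ uniformly and independently. Let $Q$ consist of the coordinates of the chosen arrays $X_{j^*,p^*}$. Then $|Q|=Ba\ell$, and property 2 holds.

The matrix $D_Q$ has $k$ rows with pairwise disjoint supports, and all its nonzero entries equal $a\ell$. Each block contributes $a+2$ rows:

- one supported on the data column $j^*$;
- one supported on the page column $p^*$;
- for each $g\in[a]$, one supported on all the answer columns $(g,y)$.

Each spare column is the support of one further row. Since $k\le m/3$, property 1 holds.

**Decoding.** A set $A$ *covers* a row if it meets the row's support. Call a block *regular* for $A$ if the columns of $A$ in that block are exactly $j^*$, $p^*$, and one answer column $(g,y^g)$ for each $g$.

In a regular block, the page column covers every row of $C_X$ with $p\ne p^*$. A row $(p^*,g,r,\sigma)$ is uncovered exactly when $\sigma=X_{j^*,p^*}(g,r)$ and $y^g_r\ne\sigma$. Hence the number of uncovered rows in the block equals the Hamming distance between the array $(y^g_r)$ and $X_{j^*,p^*}$.

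In particular, making every block regular with correct answers, and taking all spare columns, covers every row with $k$ columns. Thus
$$\mathrm{OPT}:=\mathrm{OPT}(C_X\oplus D_Q)=ka\ell+2BPa\ell\le3ka\ell\le12Ba^2\ell.$$

Now let $A$ be any $(1-\epsilon)$-approximate solution. Suppose it leaves $z$ rows of $D_Q$ and $U$ rows of $C_X$ uncovered. Then
$$za\ell+U\le\epsilon\,\mathrm{OPT}\le Ba\ell/20.$$
For each covered row of $D_Q$, designate one column of $A$ that covers it. These $k-z$ columns are distinct, so at most $z$ columns of $A$ are undesignated. A block that is not regular has an uncovered row of $D_Q$ or an undesignated column. There are therefore at most $2z$ such blocks.

Guess $(y^g_r)$ in each regular block and the zero array in the others. The number of errors is at most $U+2za\ell\le Ba\ell/10=|Q|/10$. ∎

### Proof of Theorem 1

We use the standard entropy argument for random access codes (see [14]). Draw $X$ uniformly and $(Q,D_Q)$ independently. Encode $C_X$, decode with $D_Q$, and guess as in Lemma 2. The expected fraction of wrong guesses is at most $\frac23\cdot\frac1{10}+\frac13=0.4$. Fix the random bits of the encoder and decoder so that this bound still holds. The summary $S$ is now a function of $X$.

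To predict $X_v$ from $S$, draw $(Q,D_Q)$ conditioned on $v\in Q$ and use the resulting guess. Let $\delta_v$ be the error probability. By property 2, the average of the $\delta_v$ is at most $0.4$. Write $\mathsf H$ for entropy and $h_2$ for binary entropy. Fano's inequality and concavity give
$$\mathsf H(X\mid S)\le\sum_v\mathsf H(X_v\mid S)\le\sum_vh_2(\delta_v)\le T\,h_2(0.4).$$
Hence $\mathsf H(S)\ge(1-h_2(0.4))T\ge0.029\,T$.

For any $\theta\in(0,1)$, a set of $4T$ positions has at most $\theta^{-s}(1+\theta)^{4T}$ subsets of size at most $s$. Taking $\theta=2^{-9}$ and using property 1, we get
$$\mathsf H(S)\le b+9s+4T\log_2(1+2^{-9})\le b+9s+0.012\,T.$$
Therefore $9s+b\ge0.017\,T=\Omega(s^*)$. ∎

### Proof of Corollary 3

Use the instances of Theorem 1 with $3k$ in place of $m$, padded with zero rows. The encoder applies the rule to $C_X$. The decoder applies it to $D_Q$ and the zero rows, and then finds a solution. This summary has size at most $6kt$, whereas $s^*(3k,n,k,\epsilon)=3n/\epsilon$. ∎

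## B Proofs for Section 4

### Proof of Lemma 5

Let $h=\lfloor\epsilon k\rfloor$. The first of $h\ge1$ random landmarks has expected rank $(n+1)/(h+1)$. So for every $h\ge0$,
$$\mathbb E\rho_i\le\frac{n+1}{h+1}\le\frac{2n}{\epsilon k}.\tag{2}$$
This proves the size bound.

If $h=0$ then $C'=C$. Otherwise, let $O$ be an optimal $k$-set for $C\oplus D$. In each row $i$ of $C$, the best column of $O\cup R$ has rank at most $\rho_i$. Hence
$$F_{C'\oplus D}(O\cup R)=F_{C\oplus D}(O\cup R)\ge\mathrm{OPT}(C\oplus D).$$
A random $k$-subset of $O\cup R$ retains the best column for any given row with probability at least $k/(k+h)\ge1-\epsilon$. Some $k$-subset therefore has the required value. ∎

### Proof of Lemma 6

**Size.** Consider a layer $e=(i,r)$. If $rk/n\le1$, then $x_e/L_e\le rk/n$. Otherwise we use $x_e/L_e\le1+\epsilon x_e$, which has expectation at most $3$ by (2). Thus
$$\mathbb E\sum_ep_e|N_e|\le\frac{2n}{k\tau}\sum_ew_e\,\mathbb E\frac{x_e}{L_e}\le\frac{6nM_0}{k\tau}\le\frac{6nq}{\gamma\epsilon^2k}=O\Big(\frac n{\epsilon^2}\ln\frac{en}k\Big).\tag{3}$$
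The left side bounds the expected number of nonzero entries.

**A concentration bound.** There is an absolute constant $c_0$ with the following property. Let $q$ be even, and let $Z$ be a sum of $q$-wise independent, mean-zero variables with absolute values at most $\beta$ and total variance at most $v$. Then
$$\Pr\big[|Z|>c_0(\sqrt{qv}+q\beta)\big]\le e^{-q}.\tag{4}$$
For fully independent variables, integrating Bernstein's inequality gives $(\mathbb EZ^q)^{1/q}=O(\sqrt{qv}+q\beta)$. This moment is the same under $q$-wise independence, and Markov's inequality then gives (4).

We fix $\gamma\le0.01$ so that $c_0(\sqrt\gamma/2+\gamma)\le1/2$.

**Decomposition.** Condition on $R$. Let $\tilde w_e=w_e/p_e$ if $e$ is sampled, and let $\tilde w_e=0$ otherwise. The sets $N_e$ of a row are nested, so
$$F'(A)=\sum_{e:\,A\cap N_e\ne\emptyset}w_e,\qquad\tilde F(A)=\sum_{e:\,A\cap N_e\ne\emptyset}\tilde w_e.$$
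Each $\tilde w_e-w_e$ has mean zero, absolute value at most $\tau L_e$, and variance at most $\tau L_ew_e$. It is identically zero when $p_e=1$.

Call $e$ *narrow* if $x_e\le1$ and *wide* otherwise. Let $W$ and $\tilde W$ be the sums of $w_e$ and $\tilde w_e$ over the wide layers. A wide layer $(i,r)$ has $rk/n>1$, so $W\le M_0\le M$. Since $L_e\le k\le q$, we have $\operatorname{Var}\tilde W\le\tau qM=\gamma\epsilon^2M^2$. By Chebyshev's inequality,
$$|\tilde W-W|\le\epsilon M\tag{5}$$
with probability at least $0.99$.

For a set $A$, let $E^+$ be the narrow layers with $A\cap N_e\neq\emptyset$, and let $E^-$ be the wide layers with $A\cap N_e=\emptyset$. Define
$$\Psi=\sum_{e\in E^+}w_e-\sum_{e\in E^-}w_e,\qquad\Phi=\sum_{e\in E^+\cup E^-}L_ew_e.$$
Define $\tilde\Psi$ and $\tilde\Phi$ in the same way from $\tilde w$. Then $F'(A)=W+\Psi$ and $\tilde F(A)=\tilde W+\tilde\Psi$.

A layer missed by $A$ contributes its weight to the gain of each column in $N_e$. Hence
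$$\mu_{F'}(A)=\sum_{e:\,A\cap N_e=\emptyset}x_ew_e,$$
and likewise for $\tilde F$. Narrow layers have $L_e=1$ and wide layers have $L_e\le x_e$, so
$$\Phi\le F'(A)+\mu_{F'}(A),\qquad\tilde\Phi\le\tilde F(A)+\mu_{\tilde F}(A).\tag{6}$$

**Error.** Apply (4) to $\tilde\Psi-\Psi$ with $v=\tau\Phi$ and $\beta=\tau/\epsilon$. Apply it also to $\tilde\Phi-\Phi$ with $v=\tau\Phi/\epsilon^2$ and $\beta=\tau/\epsilon^2$. We have $q\tau=\gamma\epsilon^2M$, and our choice of $\gamma$ gives $c_0(\sqrt{\gamma M\Phi}+\gamma M)\le(\Phi+M)/2$. So, except with probability $2e^{-q}$,
$$|\tilde\Psi-\Psi|\le\frac\epsilon2(\Phi+M),\qquad|\tilde\Phi-\Phi|\le\frac12(\Phi+M).$$
There are at most $(en/k)^k$ sets of size at most $k$. Both inequalities therefore hold for all of them, except with probability $2e^{-6}<0.01$.

The second inequality implies $(\Phi+M)/2\le\tilde\Phi+M$. Substituting in the first gives
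$$|\tilde\Psi-\Psi|\le\epsilon\big(M+\min(\Phi,\tilde\Phi)\big).$$
Together with (5) and (6), this proves (1). ∎

### Proof of Theorem 4

If the first term of $s^*$ is the smaller one, return $C'$. Since $F'\le F_C$, Lemma 5 and Markov's inequality prove both properties.

Otherwise, run Algorithm 1. We show that for $\epsilon\le1/23$ it loses at most $23\epsilon$, so running it with $\epsilon/23$ proves the theorem. The argument works for any $M$ with $M_0\le M\le4\,\mathrm{OPT}(C)$, which includes $M=M_0$.

With probability at least $0.88$, inequality (1) holds and the size is at most ten times the bound in (3). Fix any $D$, and write
$$H=F_C+F_D,\quad H'=F'+F_D,\quad\tilde H=\tilde F+F_D,\quad\mathrm{OPT}=\mathrm{OPT}(C\oplus D).$$
Replacing $F',\tilde F$ by $H',\tilde H$ leaves the left side of (1) unchanged and can only increase the right side. Also $2M\le8\,\mathrm{OPT}$.

Let $O'$ be optimal for $H'$. It is stable for $H'$, and $(1-\epsilon)\mathrm{OPT}\le H'(O')\le\mathrm{OPT}$ by Lemma 5. The first term in the minimum in (1) gives
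$$\tilde H(O')\ge H'(O')-\epsilon\big(8\,\mathrm{OPT}+3H'(O')\big)\ge(1-12\epsilon)\mathrm{OPT}.$$
Now let $A$ be stable and $\alpha$-approximate for $\tilde H$. The second term gives
$$H(A)\ge H'(A)\ge(1-3\epsilon)\tilde H(A)-8\epsilon\,\mathrm{OPT}\ge(\alpha-23\epsilon)\mathrm{OPT}.$$

Finally, suppose $C$ is a 0/1 matrix. Then $C'$ is determined by its support. Each nonzero row has a single layer, of weight one, so its entries in $\tilde C$ are determined by $N_e$ and $M_0$. The integer $nM_0$ is at most $mn$ and takes $O(\log(mn))$ bits. ∎

### Proof of Corollary 7

Elements are rows and sets are columns. Rank the ones of each row by arrival time, an order that does not depend on $R$. The single layer of a nonzero row $i$ has a set $N_i$, which consists of its ones up to and including the first landmark, or all its ones if none is a landmark.

Store $R$, and run one copy of the following procedure for each $M\in\{1,2,4,\dots\}$ with $M\le4m$. Let $L(d)$ and $p(d)$ be the values of $L_e$ and $p_e$ for a layer of weight one with $d$ columns. Then $p(d)$ is nonincreasing and $d/L(d)$ is nondecreasing. Use a $q$-wise independent hash function to give each row a value $u_i$, uniform on a dyadic grid in $(0,1]$ that contains every $p(d)$. The hash function takes $\tilde O(k)$ bits.

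When the $d$-th entry of row $i$ arrives, store it if $u_i\le p(d)$, and otherwise reject the row. Ignore all entries of a row after a stored landmark or a rejection. A rejection needs to be recorded only if the row has stored entries. A row with none is treated as new each time and fails the same test again.

At the end, the stored rows that were not rejected are exactly those with $u_i\le p(|N_i|)$, and we hold their sets $N_i$. This is the output of Algorithm 1. Given $R$, the expected number of entries ever stored is
$$\sum_i\sum_{d\le|N_i|}p(d)\le\sum_i\sum_{d\le|N_i|}\frac1d\cdot\frac{2d}{\tau L(d)}\le(1+\ln n)\sum_i\frac{2|N_i|}{\tau L(|N_i|)}.$$
If $M\ge M_0$, then (3) bounds the expectation of the right side by $6(1+\ln n)nq/(\gamma\epsilon^2k)$. Stop any copy that stores more than ten times this many entries.

One copy has $2\,\mathrm{OPT}(C)\le M<4\,\mathrm{OPT}(C)$. With probability at least $0.88$ it is not stopped and satisfies (1). By the proof of Theorem 4, its optimal solution is then a $(1-23\epsilon)$-approximation.

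It remains to choose among the $O(\log m)$ solutions from the surviving copies. Using independent randomness, keep a mergeable distinct-elements sketch of each column [15]. Each sketch takes $\tilde O(\epsilon^{-2})$ bits. Together they estimate the coverage of any fixed collection of columns within a factor $1\pm\epsilon$, with inverse-polynomial failure probability. With probability at least $0.99$, all the solutions are estimated correctly, and the one with the largest estimate is a $(1-25\epsilon)$-approximation. Rescaling $\epsilon$ completes the proof. ∎
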